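\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\title{A Short Proof of Noether's Theorem\\
for Quasi-Invariant Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
  \newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
  \newtheorem{definition}{Definition}[section]
  \newtheorem{example}{Example}[section]

\begin{document}

\maketitle

\begin{abstract}
We derive Torres's Noether theorem for quasi-invariant optimal control
problems from one inequality: the maximality condition, taken at the
transformed time and tested on the transformed control. The linearized
invariance identities, the stationarity condition and the property
$dH/dt=\partial H/\partial t$, on which the usual proof rests, are not
needed. The setting is the original one, with $C^1$ data, bounded
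measurable controls and an arbitrary control set. As in the original
proof, derivatives in time and in the parameters are assumed to commute,
the generators are absolutely continuous along the extremal, and the
transformed control stays in the control set. The last two requirements
were tacit there, and we show by examples that neither can be omitted.
\end{abstract}


\section{Introduction}

Emmy Noether showed in 1918 \cite{noether} that each continuous symmetry
of a variational problem
\begin{equation*}
\int_a^b L\left(t,x(t),\dot x(t)\right)dt \longrightarrow \min
\end{equation*}
produces a first integral of its Euler--Lagrange equations. In optimal
control these equations give way to the Pontryagin maximum principle
\cite{pontryagin}, and control-theoretic versions of her result were
found by Djuki\'c \cite{djukic}, van der Schaft \cite{schaft}, Sussmann
\cite{sussmann} and Torres \cite{torresEJC}, among others. Our subject is
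the version in Torres \cite[Theorem~5.1]{torresQI}. It admits
transformations that have several parameters, change the time, depend on
the control and need not form a group. Invariance is required only up to
an exact differential and to first order in the parameters
(\emph{quasi-invariance}).

The proof in \cite{torresQI} assembles three preliminary results. The
first \cite[Theorem~4.1]{torresQI} turns quasi-invariance into identities
among the partial derivatives of the data. The second is a stationarity
condition, which removes the derivatives with respect to the control. The
third removes the derivatives with respect to time: along an extremal,
the Hamiltonian satisfies
\begin{equation}
\label{eq:energy}
\frac{dH}{dt}=\frac{\partial H}{\partial t}\,.
\end{equation}
For measurable controls, \eqref{eq:energy} does not follow from the chain
rule. It is a separate theorem, quoted from \cite{torresRP}, and it
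already contains Noether's law for time translations. The shortest
derivations known to us, by Gouveia and Torres \cite[\S 2]{gouveia} and
by Frederico and Torres \cite[Corollary~25]{frederico}, use the same three
ingredients in Hamiltonian notation, for piecewise continuous controls
with values in an open set. One can also make time a state variable, as
in \cite{torresCE}. The new adjoint variable is then $-H$, and its
adjoint equation is again \eqref{eq:energy}.

Here we replace the three ingredients by one inequality. Let $M$ be the
maximized Hamiltonian along an extremal, let $C$ be Noether's quantity,
and let $T$ and $U$ be the transforms of $t$ and $u(t)$ for the parameter
value $s$. We show that
\begin{equation*}
0\ \ge\ H\left(T,x(T),U,\psi_0,\psi(T)\right)-M(T)
\ =\ s\,\dot C(t)+o(s)\,.
\end{equation*}
Since $s$ takes both signs, $\dot C(t)=0$. This gives the theorem
(Theorem~\ref{th:noether}) under the conditions used in its original
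proof, which Section~\ref{sec:QI} spells out. The only outside tools are
the mean value theorem and the basic properties of absolutely continuous
functions. The data are never differentiated with respect to time or
control.

The device itself is the classical envelope argument by which
\eqref{eq:energy} is proved (see \cite{pontryagin} and the proof of
\cite[Theorem~5]{torresRP}): the maximized Hamiltonian is absolutely
continuous, and one compares it with a function touching it from below.
There the time moves and the control is frozen. In the stationarity step
of \cite{torresQI} the control moves and the time is frozen. What we add
is to move both together, along the symmetry. The whole theorem then
takes about as much work as the identity \eqref{eq:energy} alone.


\section{The Pontryagin Extremals}

We keep the notation of \cite{torresQI}. Problem $(P)$ is
\begin{equation*}
\int_a^b L\left(t,x(t),u(t)\right)dt\longrightarrow\min\,,\qquad
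\dot x(t)=\varphi\left(t,x(t),u(t)\right)\ \text{ for a.a. }t\in[a,b]\,,
\end{equation*}
with $L$ and $\varphi$ of class $C^1$ on
$\mathbb{R}\times\mathbb{R}^n\times\mathbb{R}^m$. A solution
$\left(x(\cdot),u(\cdot)\right)$ of the control system is
\emph{admissible} if $x(\cdot)$ is absolutely continuous and $u(\cdot)$
is measurable and essentially bounded, with values in a prescribed set
$\Omega\subseteq\mathbb{R}^m$. Nothing is assumed about $\Omega$. The
Hamiltonian is
\begin{equation*}
H(t,x,u,\psi_0,\psi)=\psi_0L(t,x,u)+\psi\cdot\varphi(t,x,u)\,.
\end{equation*}

\begin{definition}
An \emph{extremal} consists of an admissible pair
$\left(x(\cdot),u(\cdot)\right)$, a constant $\psi_0\le0$ and an
absolutely continuous $\psi:[a,b]\to\mathbb{R}^n$ which satisfy, for
almost all $t$, the Hamiltonian system
\begin{equation}
\label{eq:ham}
\dot x=\frac{\partial H}{\partial\psi}\,,\qquad
\dot\psi=-\frac{\partial H}{\partial x}
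\end{equation}
and the maximality condition
\begin{equation}
\label{eq:max}
H\left(t,x(t),u(t),\psi_0,\psi(t)\right)
=\max_{v\in\Omega}H\left(t,x(t),v,\psi_0,\psi(t)\right).
\end{equation}
\end{definition}

\begin{remark}
By the maximum principle \cite{pontryagin}, every minimizer of $(P)$ is
part of an extremal with $\left(\psi_0,\psi(\cdot)\right)\ne0$. We use
only \eqref{eq:ham} and \eqref{eq:max}, so boundary conditions play no
role and the abnormal case $\psi_0=0$ is included.
\end{remark}


\section{The Notion of Quasi-Invariance}
\label{sec:QI}

Consider a $C^1$ family of maps from
$[a,b]\times\mathbb{R}^n\times\Omega$ to
$\mathbb{R}\times\mathbb{R}^n\times\mathbb{R}^m$,
\begin{equation*}
h^s(t,x,u)=\left(T(t,x,u,s),X(t,x,u,s),U(t,x,u,s)\right),
\end{equation*}
defined for $s=(s_1,\ldots,s_r)$ near $0$, with $h^0$ the identity. Along
an admissible pair, functions of $(t,x,u,s)$ are evaluated at
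$\left(t,x(t),u(t),s\right)$, and a dot denotes the total derivative with
respect to $t$.

\begin{definition}[{\cite[Definition~3.1]{torresQI}}]
Problem $(P)$ is \emph{quasi-invariant} under $h^s$ if there is a $C^1$
function $F(t,x,u,s)$ such that, along admissible pairs and for almost
all $t$,
\begin{align}
L(T,X,U)\,\dot T&=L\left(t,x(t),u(t)\right)+\dot F+o(s)\,,
\label{eq:qiL}\\
\varphi(T,X,U)\,\dot T&=\dot X+o(s)\,.
\label{eq:qiPhi}
\end{align}
Here $o(s)/\|s\|\to0$ as $s\to0$ with $t$ fixed. No uniformity in $t$ is
required.
\end{definition}

The \emph{generators} along the pair are the following functions of $t$
($k=1,\ldots,r$):
\begin{equation*}
\tau_k=\left.\frac{\partial T}{\partial s_k}\right|_{s=0},\qquad
\xi_k=\left.\frac{\partial X}{\partial s_k}\right|_{s=0},\qquad
f_k=\left.\frac{\partial F}{\partial s_k}\right|_{s=0}.
\end{equation*}
Two conditions accompany the definition.
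\begin{description}
\item[(A)] The generators are absolutely continuous, and the order of
differentiation can be reversed: for almost all $t$, the derivatives of
$\dot T$, $\dot X$, $\dot F$ with respect to $s_k$ at $s=0$ are
$\dot\tau_k$, $\dot\xi_k$, $\dot f_k$.
\item[(B)] For almost all $t$, one has $U\in\Omega$ when $s$ is small
enough (how small may depend on $t$).
\end{description}
Condition (A) holds, for instance, when $T$, $X$, $F$ are $C^2$ and do
not involve $u$. Condition (B) holds whenever $\Omega$ is open.

\begin{remark}
Both conditions belong to the original argument. The reversal of
derivatives is assumed in \cite[Remark~4.1]{torresQI}. Absolute
continuity is used there tacitly, in passing from a vanishing derivative
to a constant. So is (B), in deducing from \eqref{eq:max} that
$s\mapsto H\left(t,x(t),U,\psi_0,\psi(t)\right)$ has an extremum at
$s=0$. If either tacit requirement is dropped, the theorem becomes false
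(Examples~\ref{ex:B} and~\ref{ex:A}). Remark~\ref{rem:noB} says exactly
when it survives without (B).
\end{remark}


\section{The Noether Theorem and Its Proof}

\begin{theorem}[{Torres \cite[Theorem~5.1]{torresQI}}]
\label{th:noether}
Let $(P)$ be quasi-invariant under $h^s$, and let
$\left(x(\cdot),u(\cdot),\psi_0,\psi(\cdot)\right)$ be an extremal along
which \textup{(A)} and \textup{(B)} hold. Then, for $k=1,\ldots,r$,
\begin{equation}
\label{eq:law}
\psi_0f_k(t)+\psi(t)\cdot\xi_k(t)
-H\left(t,x(t),u(t),\psi_0,\psi(t)\right)\tau_k(t)\equiv\text{constant}
\end{equation}
on the set of all $t\in[a,b]$ at which \eqref{eq:max} holds, and in
particular almost everywhere.
\end{theorem}

\begin{remark}
Exceptional times arise only because $u(\cdot)$ can be altered on a null
set. If $H$ is replaced by its continuous representative, the function
$M$ below, then \eqref{eq:law} holds on all of $[a,b]$.
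\end{remark}

\begin{example}
An autonomous problem is invariant under $h^s(t,x,u)=(t+s,x,u)$ with
$F=0$, and \eqref{eq:law} says that $H$ is constant along extremals. This
is the autonomous case of \eqref{eq:energy}, which is now a consequence
of the theorem and not an ingredient of its proof.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:noether}]
Setting the other parameters to zero, we may take $r=1$ and drop the
index $k$. We omit $\psi_0$ from the arguments of $H$.

Let $K\subseteq\Omega$ be a bounded set containing $u(t)$ for almost all
$t$. By \eqref{eq:ham}, $x(\cdot)$ and $\psi(\cdot)$ are Lipschitz. The
functions $t\mapsto H\left(t,x(t),v,\psi(t)\right)$, $v\in K$, are
therefore uniformly bounded and uniformly Lipschitz, so their supremum
$M(t)$ is Lipschitz. By \eqref{eq:max},
\begin{equation}
\label{eq:M}
H\left(t,x(t),v,\psi(t)\right)\le M(t)\qquad(v\in\Omega)
\end{equation}
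for almost all $t$, and hence by continuity for all $t\in[a,b]$. Thus
$M(t)=H\left(t,x(t),u(t),\psi(t)\right)$ whenever \eqref{eq:max} holds.
The function
\begin{equation*}
C=\psi_0f+\psi\cdot\xi-M\tau
\end{equation*}
is absolutely continuous, so it suffices to show that $\dot C=0$ almost
everywhere.

Fix $t\in(a,b)$ at which $M$ is differentiable and all the
almost-everywhere hypotheses hold. Functions of time written without an
argument are evaluated at $t$. Letting $s\to0$ in \eqref{eq:qiL} shows
that $\dot F$ vanishes at $s=0$, so (A) gives
\begin{equation*}
\dot T=1+s\dot\tau+o(s)\,,\qquad
\dot X=\dot x+s\dot\xi+o(s)\,,\qquad
\dot F=s\dot f+o(s)\,.
\end{equation*}
Multiply \eqref{eq:qiL} by $\psi_0$ and \eqref{eq:qiPhi} by $\psi$, add,
and divide by $\dot T$. Since $\psi_0L+\psi\cdot\dot x=M$, the result is
\begin{equation}
\label{eq:one}
H(T,X,U,\psi)
=M+s\bigl(\psi_0\dot f+\psi\cdot\dot\xi-M\dot\tau\bigr)+o(s)\,.
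\end{equation}
Now keep $T$ and $U$, and replace $(X,\psi)$ by the point
$\left(x(T),\psi(T)\right)$ of the extremal. The increments are
\begin{equation*}
x(T)-X=s(\tau\dot x-\xi)+o(s)\,,\qquad
\psi(T)-\psi=s\tau\dot\psi+o(s)\,.
\end{equation*}
By the mean value theorem, the continuity of $\partial H/\partial x$ and
$\partial H/\partial\psi$, and \eqref{eq:ham}, this changes $H$ by
\begin{equation}
\label{eq:two}
-\dot\psi\cdot s(\tau\dot x-\xi)+\dot x\cdot s\tau\dot\psi+o(s)
=s\,\dot\psi\cdot\xi+o(s)\,.
\end{equation}
For small $s$ we have $T\in[a,b]$ and $U\in\Omega$, so \eqref{eq:M}
applies at time $T$ with $v=U$. Together with \eqref{eq:one},
\eqref{eq:two} and $M(T)=M+s\dot M\tau+o(s)$, it yields
\begin{align*}
0&\ge H\left(T,x(T),U,\psi(T)\right)-M(T)\\
&=s\bigl(\psi_0\dot f+\psi\cdot\dot\xi+\dot\psi\cdot\xi
-M\dot\tau-\dot M\tau\bigr)+o(s)
=s\,\dot C+o(s)\,.
\end{align*}
As $s$ may have either sign, $\dot C=0$.
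\end{proof}

\begin{remark}
\label{rem:noB}
The same computation applies when (B) is not assumed. Put
$w=\left.\partial U/\partial s\right|_{s=0}$. Since $H$ is $C^1$,
replacing $U$ by $u(t)$ on the left of \eqref{eq:one} subtracts
$s\,(\partial H/\partial u)\cdot w+o(s)$ from the right. The rest of the
proof, with $u(t)\in\Omega$ in place of $U$, gives
\begin{equation*}
\dot C=\frac{\partial H}{\partial u}\cdot w\qquad\text{almost everywhere.}
\end{equation*}
Under (A) alone, then, \eqref{eq:law} holds if and only if
$(\partial H/\partial u)\cdot w=0$ almost everywhere. This is the
stationarity condition of \cite{torresQI}, so every case reached by the
original argument is covered.
\end{remark}

\begin{remark}
\label{rem:weak}
The proof of Theorem~\ref{th:noether} uses \eqref{eq:qiL} and
\eqref{eq:qiPhi} only along the given extremal. It also goes through
unchanged if $L$ and $\varphi$ are merely continuous, have continuous
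partial derivatives with respect to $x$, and are Lipschitz in $t$
uniformly on bounded sets.
\end{remark}


\section{Examples}

All three examples have $n=m=1$, $[a,b]=[0,1]$, $\varphi=u$ and $F=0$.
In the first, the proof above works although neither the stationarity
condition nor \eqref{eq:energy} has a meaning.

\begin{example}
Let $L=|u-t|$ and $\Omega=\mathbb{R}$. The family
\begin{equation*}
h^s(t,x,u)=(t+s,\,x+st,\,u+s)
\end{equation*}
satisfies \eqref{eq:qiL} and \eqref{eq:qiPhi} without remainders, and (A)
and (B) hold. By Remark~\ref{rem:weak}, $\psi t-H$ is constant along
every extremal. One extremal is $x=t^2/2$, $u=t$, $\psi_0=-1$,
$\psi=1/2$, and on it $H=t/2$, as predicted. At no point of this extremal
does $\partial H/\partial t$ or $\partial H/\partial u$ exist.
\end{example}

The other two examples concern the tacit requirements of
Section~\ref{sec:QI}.

\begin{example}[the control must stay in $\Omega$]
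\label{ex:B}
Let $L=1$ and $\Omega=[-1,1]$. The family
$h^s(t,x,u)=\left(t,(1+s)x,(1+s)u\right)$ satisfies \eqref{eq:qiL},
\eqref{eq:qiPhi} and (A). Along the extremal $x=t$, $u=1$, $\psi_0=-1$,
$\psi=1$, condition (B) fails, and $C=\psi x=t$ is not constant. Its
derivative is $(\partial H/\partial u)\cdot w=\psi u=1$, in agreement
with Remark~\ref{rem:noB}.
\end{example}

\begin{example}[the generators must be absolutely continuous]
\label{ex:A}
Let $L=u^2$ and $\Omega=\mathbb{R}$, and let $c$ be the Cantor function,
extended continuously by constants outside $[0,1]$. The family
\begin{equation*}
h^s(t,x,u)=\Bigl(t,\ x+\int_t^{t+s}c(\theta)\,d\theta,\ u\Bigr)
\end{equation*}
is $C^1$, with $\xi=c$ and $\dot X=\dot x+c(t+s)-c(t)$. Outside the
Cantor set, $c$ is locally constant. Hence \eqref{eq:qiL},
\eqref{eq:qiPhi}, (B) and the reversal of derivatives in (A) all hold for
almost all $t$. Yet along the extremal $x=t$, $u=1$, $\psi_0=-1$,
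$\psi=2$, the quantity $C=2c(t)$ is not constant.
\end{example}


\begin{thebibliography}{99}

\bibitem{djukic}
Dj.~S.~Djuki\'c, Noether's theorem for optimum control systems,
\emph{Internat. J. Control} \textbf{18} (1973), 667--672.

\bibitem{frederico}
G.~S.~F.~Frederico and D.~F.~M.~Torres, Nonconservative Noether's theorem
in optimal control, arXiv:math/0512468 (2005).

\bibitem{gouveia}
P.~D.~F.~Gouveia and D.~F.~M.~Torres, Automatic computation of
conservation laws in the calculus of variations and optimal control,
\emph{Comput. Methods Appl. Math.} \textbf{5} (2005), 387--409;
arXiv:math/0509140.

\bibitem{noether}
E.~Noether, Invariante Variationsprobleme,
\emph{Nachr. Ges. Wiss. G\"ottingen, Math.-Phys. Kl.} (1918), 235--257.

\bibitem{pontryagin}
L.~S.~Pontryagin, V.~G.~Boltyanskii, R.~V.~Gamkrelidze and
E.~F.~Mishchenko, \emph{The Mathematical Theory of Optimal Processes},
Interscience, New York, 1962.

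\bibitem{schaft}
A.~J.~van der Schaft, Symmetries and conservation laws for Hamiltonian
systems with inputs and outputs: a generalization of Noether's theorem,
\emph{Systems Control Lett.} \textbf{1} (1981), 108--115.

\bibitem{sussmann}
H.~J.~Sussmann, Symmetries and integrals of motion in optimal control,
in \emph{Geometry in Nonlinear Control and Differential Inclusions},
Banach Center Publ. \textbf{32}, Warsaw, 1995, 379--393.

\bibitem{torresEJC}
D.~F.~M.~Torres, On the Noether theorem for optimal control,
\emph{Eur. J. Control} \textbf{8} (2002), 56--63.

\bibitem{torresRP}
D.~F.~M.~Torres, A remarkable property of the dynamic optimization
extremals, \emph{Investiga\c{c}\~ao Operacional} \textbf{22} (2002),
253--263; arXiv:math/0212102.

\bibitem{torresCE}
D.~F.~M.~Torres, Carath\'eodory-equivalence, Noether theorems, and Tonelli
full-regularity in the calculus of variations and optimal control,
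arXiv:math/0206230 (2002).

\bibitem{torresQI}
D.~F.~M.~Torres, Quasi-invariant optimal control problems,
\emph{Port. Math.} \textbf{61} (2004), 97--114; arXiv:math/0302264.

\end{thebibliography}

\end{document}
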